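\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\wh{\widehat}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\hPr{\wh{\Pr}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\KL}{KL}

\title{A Short Analysis of the Spectral Algorithm\\ for Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral algorithm of Hsu, Kakade, and Zhang learns a full-rank hidden
Markov model from triples of observations. Its accuracy is usually derived
from perturbation theorems for singular subspaces and pseudo-inverses. We
give a short proof that needs neither. In a suitable basis, the errors of the
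learned parameters are given by exact formulas that follow by substitution.
The $L_1$ guarantee for joint probabilities then comes from a linear
recursion, and the time-uniform KL guarantee for conditional probabilities
comes from the log-sum inequality. The algorithm and the assumptions are
unchanged, and both sample bounds improve: the inverse of the smallest
non-zero singular value of the bigram matrix enters to the second power
instead of the fourth, and the KL bound scales as $1/\epsilon$ instead of
$1/\epsilon^4$.
\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) explains a sequence of symbols by a Markov chain
that the learner never sees. \citet{HKZ} showed that, under a rank condition,
such a model can be learned with one singular value decomposition (SVD) and a
few matrix products. They proved two guarantees. Their Theorem~6 bounds the
$L_1$ error of the learned distribution on sequences of length $t$. Their
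Theorem~7 bounds the KL error in predicting the next symbol, uniformly in
time, under an additional positivity condition.

The original analysis passes through an intermediate model, built from the
true probabilities and the empirical singular vectors $\wh U$. Wedin's
theorem on singular subspaces shows that the change of basis $\wh U^\top O$
is well conditioned, where $O$ is the observation matrix. A perturbation
theorem for pseudo-inverses then compares the intermediate model with the
learned one. The conditional guarantee further requires Pinsker's inequality,
a converse to it, and a quadratic recurrence.

We prove both guarantees without these steps. The main point is to use a
different change of basis. The pair and triple probabilities have a common
right factor $R$, and the algorithm multiplies their estimates on the right
by a matrix $W$. We take $S = RW$. If $E$ is the sampling error in the pair
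probabilities, then
\[
OS = \wh U - EW.
\]
Because $\wh U$ has orthonormal columns, this one equation controls both $S$
and $S^{-1}$. Conjugating a learned operator by $S$ gives the true operator
plus two explicit noise terms. For the conditional guarantee, we observe that
the positivity condition makes the process restart with some probability at
each step, and that the whole estimation error can be charged to the restart.

Beyond elementary linear algebra and probability, the joint guarantee uses
only McDiarmid's inequality. The conditional guarantee also uses the log-sum
inequality and the chain rule for KL-divergence. No lemma of \citet{HKZ} is
assumed.

\subsection{Related Work}

The closest work is \citet{HKZ} itself. We keep three of its ingredients and
prove them again: the factorization of the moments, the use of McDiarmid's
inequality with a split into frequent and rare symbols, and the propagation
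of errors in the $L_1$ norm on hidden states. In particular, our
Lemma~\ref{lemma:l1} is a condensed form of their Lemmas~11 and~12. Our
contributions are Lemmas~\ref{lemma:parameters} and~\ref{lemma:step}, which
replace their perturbation analysis and their tracking analysis.

The original proof has been adapted to reduced-rank HMMs \citep{SBG},
nonparametric emissions \citep{KAX}, and finitely correlated quantum states
\citep{FGLRW}. \citet{Johnson} gives a simple account of the algorithm,
leaving the error bounds to the original paper. \citet{FRU} give an
elementary finite-sample proof for a variant of the algorithm. Their theorem
takes the singular subspace as known, depends on the smallest entry of
certain moment arrays, and needs a sample size growing with $t$ even for
conditional prediction. It therefore does not give either of the guarantees
considered here.

Writing an estimation error as noise times an inverse empirical matrix is a
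standard device in regression, and \citet{HDG} interpret spectral learning as
instrumental regression. In analyses of other algorithms, \citet{JKKL} work
with the residual of the linear relation between pair and triple
probabilities, and \citet{KKMZ} track errors in coordinates given by a basis
of histories. Our choice of $S$ is in a similar spirit.

For conditional prediction, \citet{HKZ} follow \citet{EKM} and obtain
contraction from the information carried by the observations. We obtain it
from mixing, as \citet{BK} do. The idea of splitting off a common part of the
transition law to contract KL-divergence is theirs, and the splitting itself
goes back to Doeblin. Lemma~\ref{lemma:step} extends their argument to
perturbed, unnormalized operators, at a cost quadratic in the perturbation.

\section{Preliminaries}

\subsection{Hidden Markov Models}

The hidden states $h_t$ lie in $[m]$ and the observations $x_t$ lie in $[n]$,
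with $m \le n$. The parameters are
\[
\pi_i = \Pr[h_1 = i], \qquad
T_{ij} = \Pr[h_{t+1} = i \mid h_t = j], \qquad
O_{xj} = \Pr[x_t = x \mid h_t = j].
\]
The observation operators \citep{Jaeger} are
$A_x = T \diag(O_{x1}, \ldots, O_{xm})$, so that
$[A_x]_{ij} = \Pr[x_t = x, h_{t+1} = i \mid h_t = j]$. Summing over hidden
paths gives $\Pr[x_1, \ldots, x_t] = \one^\top A_{x_t} \cdots A_{x_1} \pi$,
where $\one \in \R^m$ is the all-ones vector. The entries $[A_x]_{ij}$ are
non-negative and sum to one over $(x,i)$, so
\begin{equation} \label{eq:stochastic}
\sum_x \|A_x v\|_1 \le \|v\|_1 \qquad \text{for all } v \in \R^m.
\end{equation}

\subsection{Notation}

We abbreviate $(x_1, \ldots, x_t)$ to $x_{1:t}$ and $A_{x_t} \cdots A_{x_1}$
to $A_{x_{t:1}}$. For a matrix $M$, the spectral norm is $\|M\|_2$ and the
$m$-th largest singular value is
\[
\sigma_m(M) = \max_{\dim V = m} \ \min_{v \in V, \, \|v\|_2 = 1} \|Mv\|_2.
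\]
This formula shows that $\sigma_m(M + E) \ge \sigma_m(M) - \|E\|_2$. If $w$
is a vector or array with positive entries, then $\overline{w}$ is $w$
divided by the sum of its entries.

\subsection{Assumptions}

Both conditions below are those of \citet{HKZ}. The first is in force
throughout. The second is used only for conditional prediction.

\begin{condition}[Rank] \label{cond:rank}
Every entry of $\pi$ is positive, and both $O$ and $T$ have rank $m$.
\end{condition}

\begin{condition}[Stochasticity] \label{cond:alpha}
Every entry of every $A_x$ is at least $\alpha$, where $\alpha > 0$.
\end{condition}

\subsection{Learning Model}

The learner knows $m$ and receives $N$ independent copies of
$(x_1, x_2, x_3)$. It must estimate $\Pr[x_{1:t}]$ and
$\Pr[x_t \mid x_{1:t-1}]$, but it need not recover $T$ or $O$.

\section{Observable Moments of Hidden Markov Models}

\subsection{Definition}

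The algorithm estimates the vector $P_1 \in \R^n$ and the $n \times n$
matrices $P_{2,1}$ and $P_{3,x,1}$ given by
\[
[P_1]_j = \Pr[x_1 = j], \quad
[P_{2,1}]_{ij} = \Pr[x_2 = i, x_1 = j], \quad
[P_{3,x,1}]_{ij} = \Pr[x_3 = i, x_2 = x, x_1 = j].
\]

\subsection{Basic Properties}

Let $R = T \diag(\pi) O^\top$, so that $R_{ij} = \Pr[h_2 = i, x_1 = j]$.
Summing over $h_1$ gives the first identity below, and summing over $h_2$
gives the other three:
\begin{equation} \label{eq:factor}
P_1 = O\pi, \qquad
P_1^\top = \one^\top R, \qquad
P_{2,1} = OR, \qquad
P_{3,x,1} = O A_x R.
\end{equation}
By Condition~\ref{cond:rank}, $O$ has full column rank and $R$ has full row
rank. Hence $P_{2,1}$ has rank $m$, and we may define
\[
\sigma = \sigma_m(P_{2,1}) > 0, \qquad
\kappa = \frac{\sqrt m}{\sigma_m(O) \, \sigma_m(P_{2,1})}.
\]
The matrix $P_{2,1}$ and each column of $O$ are probability distributions.
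Thus $\sigma \le 1$ and $\sigma_m(O) \le 1$, and so
$\kappa \ge 1/\sigma \ge 1$.

\section{Spectral Learning of Hidden Markov Models}

\subsection{Algorithm}

The algorithm \textsc{LearnHMM}$(m,N)$ of \citet{HKZ} forms the empirical
frequencies $\wh P_1$, $\wh P_{2,1}$, $\wh P_{3,x,1}$ and the matrix
$\wh U \in \R^{n \times m}$ of the top $m$ left singular vectors of
$\wh P_{2,1}$. With $W = (\wh U^\top \wh P_{2,1})^+$, where $+$ denotes the
pseudo-inverse, it returns\footnote{Their Figure~1 prints $P_1$ in the
formula for $\wh b_\infty$, while their analysis uses $\wh P_1$. Our proofs
cover either reading: with $P_1$, the vector $\wh u$ in
Lemma~\ref{lemma:parameters} is exactly $\one$.}
\[
\wh b_1 = \wh U^\top \wh P_1, \qquad
\wh b_\infty^\top = \wh P_1^\top W, \qquad
\wh B_x = \wh U^\top \wh P_{3,x,1} W.
\]
The predictions are
\begin{equation} \label{eq:predict}
\hPr[x_{1:t}] = \wh b_\infty^\top \wh B_{x_{t:1}} \wh b_1, \qquad
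\hPr[x_t \mid x_{1:t-1}]
= \frac{\hPr[x_{1:t}]}{\sum_x \hPr[x_{1:t-1}, x]}.
\end{equation}
The original computes the second quantity from a state vector that is rescaled
after each observation. The scale factors cancel in the ratio. They are well
defined when all the $\hPr[x_{1:t}]$ are positive, which we verify in the
proof of Theorem~\ref{theorem:kl}.

\subsection{Main Results}

\subsubsection{Joint Probability Accuracy}

Let $\tail(k)$ be the probability that $x_2$ falls outside its $k$ most
likely values, and let $n_0(\eps) = \min\{k : \tail(k) \le \eps\}$. Note that
$1 \le n_0(\eps) \le n$ for $0 < \eps < 1$.

\begin{theorem} \label{theorem:l1}
Let $0 < \epsilon, \eta < 1$ and $t \ge 1$, and put
$\eps_0 = \epsilon/(4t\kappa)$. Suppose that Condition~\ref{cond:rank} holds
and
\[
N \ \ge \ 30000 \cdot \frac{t^2 \kappa^2}{\epsilon^2}
\left( n_0(\eps_0) + \ln \frac4\eta \right).
\]
Then, with probability at least $1 - \eta$,
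\[
\sum_{x_{1:t}} \bigl| \Pr[x_{1:t}] - \hPr[x_{1:t}] \bigr| \le \epsilon.
\]
\end{theorem}

Theorem~6 of \citet{HKZ} has the same conclusion and the same $\eps_0$. In
our notation it requires
\[
N \ \ge \ C \cdot \frac{t^2 \kappa^2}{\epsilon^2}
\left( \frac{1}{\sigma^2} + n_0(\eps_0) \right) \ln \frac1\eta.
\]
For $\eta \le 1/2$ we have $n_0 + \ln(4/\eta) \le 6 n_0 \ln(1/\eta)$, so
their theorem follows, even with the term $1/\sigma^2$ deleted.
Remark~\ref{remark:eta} deals with larger $\eta$.

\subsubsection{Conditional Probability Accuracy}

\begin{theorem} \label{theorem:kl}
Let $0 < \epsilon, \eta < 1$. Suppose that Conditions~\ref{cond:rank}
and~\ref{cond:alpha} hold and
\[
N \ \ge \ 3500 \cdot \frac{\kappa^2}{\epsilon \, \alpha^2} \ln \frac4\eta.
\]
Then, with probability at least $1 - \eta$, for all $t \ge 1$,
\[
\E_{x_{1:t}} \left[ \ln
\frac{\Pr[x_t \mid x_{1:t-1}]}{\hPr[x_t \mid x_{1:t-1}]} \right]
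\le \epsilon.
\]
\end{theorem}

Theorem~7 of \citet{HKZ} has the same conclusion. With
$\gamma = \inf_{\|v\|_1 = 1} \|Ov\|_1$, it requires
\[
N \ \ge \ C \kappa^2 \left(
\frac{m}{\epsilon^2 \alpha^2 \sigma^2}
+ \frac{\ln^4(2/\alpha)}{\epsilon^4 \alpha^2 \gamma^4 \sigma^2}
+ \frac{n_0(\epsilon/(4\kappa))}{\epsilon^2} \right) \ln \frac1\eta.
\]
For $\eta \le 1/2$ and a suitable absolute constant $C$, the first of these
three terms already meets the requirement of Theorem~\ref{theorem:kl}.

\begin{remark} \label{remark:eta}
The original statements must be read with $\eta$ bounded away from $1$, since
they permit $N = 1$ as $\eta \to 1$. For a fair coin ($m = 1$, $n = 2$), a
single triple leaves one $\wh B_x$ equal to zero. At $t = 1$ the $L_1$ error
is then surely at least $1/2$, and the KL error is infinite or undefined. Our
theorems hold for all $\eta \in (0,1)$. They imply the original ones on every
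range $\eta \le \eta_0 < 1$, with $C$ depending only on $\eta_0$.
\end{remark}

\section{Proofs}

\subsection{Estimation Errors}

Write the sampling errors as
\[
e = \wh P_1 - P_1, \qquad
E = \wh P_{2,1} - P_{2,1}, \qquad
E_x = \wh P_{3,x,1} - P_{3,x,1}.
\]

\begin{lemma} \label{lemma:sampling}
Let $k \in [n]$, $r > 0$, and $N \ge 3(k + \ln(4/\eta))/r^2$. With
probability at least $1 - \eta$, each of $\|e\|_2$, $\|E\|_2$, and
$\max_x \|E_x\|_2$ is at most $r$, and $\sum_x \|E_x\|_2 \le r + 2\tail(k)$.
\end{lemma}

The proof is a variance calculation, given in
Appendix~\ref{section:sampling}. The rest of the analysis is deterministic,
and the next lemma is its main step.

\begin{lemma} \label{lemma:parameters}
Suppose $\|e\|_2, \|E\|_2 \le r \le \sigma/20$, and put
$\lambda = 1.2\kappa$. Then $S = RW$ is invertible, and the parameters
\[
\wh\pi = S \wh b_1, \qquad
\wh A_x = S \wh B_x S^{-1}, \qquad
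\wh u^\top = \wh b_\infty^\top S^{-1}
\]
satisfy $\|\wh\pi - \pi\|_1 \le 2\lambda r$,
$\|\wh u - \one\|_\infty \le \lambda r$, and, for all $x$ and all
$v \in \R^m$,
\[
\|(\wh A_x - A_x) v\|_1
\le \lambda \bigl( r \|A_x v\|_1 + \|E_x\|_2 \|v\|_1 \bigr).
\]
\end{lemma}

\begin{proof}
Let $\wh\Sigma$ and $\wh V$ hold the singular values and right singular
vectors of $\wh P_{2,1}$ that go with $\wh U$. These singular values are at
least $\sigma - r \ge \frac{19}{20}\sigma$, and
$W = (\wh\Sigma \wh V^\top)^+ = \wh V \wh\Sigma^{-1}$. Hence
$\wh P_{2,1} W = \wh U$ and $\|W\|_2 \le \frac{20}{19\sigma}$.
By~\eqref{eq:factor},
\[
OS = P_{2,1} W = \wh U - EW, \qquad \|EW\|_2 \le \tfrac{1}{19}.
\]
The columns of $\wh U$ are orthonormal and those of $O$ are probability
vectors, so for all $v \in \R^m$,
\[
\frac{18}{19} \|v\|_2
\ \le \ \|OSv\|_2
\ \le \ \|Sv\|_1
\ \le \ \frac{\sqrt m}{\sigma_m(O)} \|OSv\|_2
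\ \le \ \frac{20}{19} \cdot \frac{\sqrt m}{\sigma_m(O)} \|v\|_2.
\]
Thus $S$ is invertible, and the matrices $L = S \wh U^\top$ and
$K = W S^{-1}$ satisfy
\begin{equation} \label{eq:LK}
\|Ly\|_1 \le \frac{20}{19} \cdot \frac{\sqrt m}{\sigma_m(O)} \|y\|_2,
\qquad
\|Kv\|_2 \le \frac{10}{9\sigma} \|v\|_1.
\end{equation}
Each of these two coefficients is at most $\lambda$, and so is their product
$\frac{200}{171}\kappa$.

By construction $RK = I$ and
$L \wh P_{2,1} K = S \wh U^\top \wh U S^{-1} = I$. Therefore
\[
LO = LORK = L P_{2,1} K = I - LEK.
\]
Substituting~\eqref{eq:factor} into the definitions now gives
\begin{align*}
\wh\pi &= L(O\pi + e) = \pi - LEK\pi + Le, \\
\wh u^\top &= (\one^\top R + e^\top) K = \one^\top + e^\top K, \\
\wh A_x &= L(O A_x R + E_x) K = A_x - LEK A_x + L E_x K.
\end{align*}
Applying~\eqref{eq:LK} to each noise term yields the three bounds.
\end{proof}

The change of basis leaves the predictions intact:
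$\hPr[x_{1:t}] = \wh u^\top \wh A_{x_{t:1}} \wh\pi$.

\subsection{Proof of Theorem~\ref{theorem:l1}}

\begin{lemma} \label{lemma:l1}
Suppose that $\|\wh\pi - \pi\|_1 \le \delta$, that
$\|\wh u - \one\|_\infty \le \delta$, and that
$\sum_x \|(\wh A_x - A_x) v\|_1 \le \Delta \|v\|_1$ for all $v$. Then
\[
\sum_{x_{1:t}} \bigl| \Pr[x_{1:t}] - \hPr[x_{1:t}] \bigr|
\le (1 + \delta)^2 (1 + \Delta)^t - 1.
\]
\end{lemma}

\begin{proof}
For a sequence $x_{1:s}$, write $f = A_{x_{s:1}} \pi$ and
$\wh f = \wh A_{x_{s:1}} \wh\pi$. Let
$d_s = \sum_{x_{1:s}} \|\wh f - f\|_1$, so $d_0 \le \delta$. Since
$\sum_{x_{1:s}} \|f\|_1 = 1$, we have
$\sum_{x_{1:s}} \|\wh f\|_1 \le 1 + d_s$. The identity
\[
\wh A_x \wh f - A_x f = A_x (\wh f - f) + (\wh A_x - A_x) \wh f
\]
and~\eqref{eq:stochastic} give $d_{s+1} \le d_s + \Delta(1 + d_s)$. Hence
$1 + d_t \le (1 + \delta)(1 + \Delta)^t$. The same identity, with
$\wh u^\top$ and $\one^\top$ in place of $\wh A_x$ and $A_x$, bounds the
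required sum by $d_t + \delta(1 + d_t) = (1 + \delta)(1 + d_t) - 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:l1}]
Work on the event of Lemma~\ref{lemma:sampling}, with $k = n_0(\eps_0)$ and
$r = \epsilon/(100 t \kappa) \le \sigma/20$. By
Lemma~\ref{lemma:parameters} and~\eqref{eq:stochastic}, the hypotheses of
Lemma~\ref{lemma:l1} hold with
\[
\delta = 2\lambda r = 0.024 \, \epsilon/t, \qquad
\Delta = \lambda (2r + 2\eps_0) = 0.624 \, \epsilon/t.
\]
Since $2\delta + t\Delta \le 0.672 \, \epsilon < \epsilon \ln 2$, the $L_1$
error is at most $2^\epsilon - 1 \le \epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:kl}}

We now assume Condition~\ref{cond:alpha} and use two textbook facts
\citep[Chapter~2]{CT}. The \emph{log-sum inequality} says that, for
non-negative $a_j$ and $b_j$ with sums $a$ and $b$,
\[
a \ln (a/b) \le \sum_j a_j \ln (a_j / b_j),
\]
where terms with $a_j = 0$ count as zero. The \emph{chain rule} says that,
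for distributions $p$ and $q$ of a pair $(x,i)$, the divergence
$\KL(p \| q)$ is the sum of two non-negative terms: the divergence between
the marginals of $x$, and
$\E_{x \sim p} \KL(p(\cdot \mid x) \| q(\cdot \mid x))$.

Let $\tau = nm\alpha$, which lies in $(0,1]$. One may think of each step of
the HMM as drawing $(x_t, h_{t+1})$ uniformly with probability $\tau$,
whatever the current state. The next lemma treats the estimation error as a
perturbation of this uniform draw.

\begin{lemma} \label{lemma:step}
Let $\mu, g \in \R^m$ be probability vectors with $g > 0$, and let
$p(x,i) = [A_x \mu]_i$. Suppose that the array $w$ satisfies
$|w(x,i) - [A_x g]_i| \le \rho\alpha$ for all $x$ and $i$, where
$\rho \le 1/2$. Then $w > 0$ and
\[
\KL(p \,\|\, \overline{w}) \le (1 - \tau) \KL(\mu \| g) + \tau \rho^2.
\]
\end{lemma}

\begin{proof}
Put $c_{xij} = [A_x]_{ij} - \alpha \ge 0$, so that
$\sum_{x,i} c_{xij} = 1 - \tau$ for every $j$. For some numbers $z_{xi}$ with
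$|z_{xi}| \le \rho$,
\[
p(x,i) = \alpha + \sum_j c_{xij} \mu_j, \qquad
w(x,i) = \alpha (1 + z_{xi}) + \sum_j c_{xij} g_j > 0.
\]
Apply the log-sum inequality to these two sums and add over $(x,i)$:
\[
\sum_{x,i} p(x,i) \ln \frac{p(x,i)}{w(x,i)}
\le (1 - \tau) \KL(\mu \| g) - \alpha \sum_{x,i} \ln(1 + z_{xi}).
\]
Replacing $w$ by $\overline{w}$ adds
$\ln(1 + \alpha \sum_{x,i} z_{xi}) \le \alpha \sum_{x,i} z_{xi}$ to the left
side. The claim follows because $z - \ln(1 + z) \le z^2$ for $|z| \le 1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:kl}]
Work on the event of Lemma~\ref{lemma:sampling}, with $k = 1$ and
$r = \alpha\sqrt\epsilon/(24\kappa) \le \sigma/20$. Put
$\delta = 2\lambda r = \alpha\sqrt\epsilon/10$ and $\rho = \sqrt\epsilon/2$,
so that $5\delta = \rho\alpha$. Lemma~\ref{lemma:parameters} gives
\[
\|\wh\pi - \pi\|_1 \le \delta, \qquad
\|\wh u - \one\|_\infty \le \delta, \qquad
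\|(\wh A_x - A_x) v\|_1 \le \delta \|v\|_1.
\]

We first describe the learned predictions. Define vectors $g_t$ and arrays
$w_t$, both depending on $x_{1:t-1}$, by
\[
g_1 = \pi, \qquad
w_1(x, \cdot) = \wh A_x \wh\pi, \qquad
g_{t+1} = \overline{w_t(x_t, \cdot)}, \qquad
w_{t+1}(x, \cdot) = \wh A_x g_{t+1}.
\]
We claim that $g_t$ is a positive probability vector and that
$|w_t(x,i) - [A_x g_t]_i| \le 3\delta$. For $t = 1$ this holds because
$\|\wh A_x \wh\pi - A_x \pi\|_1 \le \delta(1 + \delta) + \delta$. If it holds
at time $t$, then $w_t \ge \alpha - 3\delta > 0$. So $g_{t+1}$ is a positive
probability vector, and the error at time $t+1$ is at most $\delta$. This
proves the claim.

The array $w'_t(x,i) = \wh u_i \, w_t(x,i)$ differs from $w_t$ by at most
$\delta(1 + 3\delta) \le 2\delta$ in each entry. Hence Lemma~\ref{lemma:step}
applies to both $w_t$ and $w'_t$, with $g = g_t$. Moreover,
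$\sum_i w'_t(x,i)$ equals $\hPr[x_{1:t-1}, x]$ times a positive factor that
does not depend on $x$. Thus all the joint predictions are positive, and
by~\eqref{eq:predict}, $\hPr[\,\cdot \mid x_{1:t-1}]$ is the marginal of $x$
under $\overline{w'_t}$.

Now let $\mu_t$ be the law of $h_t$ given $x_{1:t-1}$. Then
$p_t(x,i) = [A_x \mu_t]_i$ is the law of $(x_t, h_{t+1})$ given $x_{1:t-1}$.
Conditioning $p_t$ and $\overline{w_t}$ on $x_t$ gives $\mu_{t+1}$ and
$g_{t+1}$. By the chain rule and Lemma~\ref{lemma:step}, the numbers
$D_t = \E \KL(\mu_t \| g_t)$ therefore satisfy
\[
D_{t+1} \ \le \ \E \KL(p_t \,\|\, \overline{w_t})
\ \le \ (1 - \tau) D_t + \tau\rho^2.
\]
Since $D_1 = 0$, we have $D_t \le \rho^2$ for all $t$. Using the other term
of the chain rule, we conclude that
\[
\E \left[ \ln
\frac{\Pr[x_t \mid x_{1:t-1}]}{\hPr[x_t \mid x_{1:t-1}]} \right]
\ \le \ \E \KL(p_t \,\|\, \overline{w'_t})
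\ \le \ (1 - \tau) D_t + \tau\rho^2
\ \le \ \rho^2 \ \le \ \epsilon. \qedhere
\]
\end{proof}

\appendix

\section{Sample Complexity Bound} \label{section:sampling}

We use the inequality of \citet{McD}: if a function $F$ of $N$ independent
variables changes by at most $c$ when any one variable is changed, then
$\Pr[F > \E F + s] \le \exp(-2s^2/(Nc^2))$ for all $s > 0$.

\begin{proof}[Proof of Lemma~\ref{lemma:sampling}]
Let $\wh q$ be the empirical distribution of $N$ independent draws from a
distribution $q$ on a finite set. Partition the set into blocks $J$, and
suppose that some $k$ or fewer blocks carry all but $\beta$ of the mass of
$q$. Put $F = \sum_J \|\wh q_J - q_J\|_2$, where the subscript denotes
restriction to a block.

Each coordinate $\wh q_z$ has variance at most $q_z/N$, so
$\E \|\wh q_J - q_J\|_2 \le \sqrt{q(J)/N}$. This expectation is also at most
$\E \|\wh q_J\|_1 + \|q_J\|_1 = 2q(J)$. Use the first bound and
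Cauchy--Schwarz on the chosen blocks, and the second bound on the others.
This gives $\E F \le \sqrt{k/N} + 2\beta$. Changing one draw changes $F$ by
at most $2/N$. Hence, with probability at least $1 - \eta/4$,
\[
F \ \le \ \frac{\sqrt k + \sqrt{2 \ln(4/\eta)}}{\sqrt N} + 2\beta
\ \le \ \sqrt{\frac{3(k + \ln(4/\eta))}{N}} + 2\beta
\ \le \ r + 2\beta.
\]

Apply this with a single block and $\beta = 0$ to each of $x_1$, $(x_1,x_2)$,
and $(x_1,x_2,x_3)$. Apply it once more to triples, with blocks given by the
value of $x_2$ and $\beta = \tail(k)$. The spectral norm is at most the
Frobenius norm, so a union bound over these four events proves the lemma.
\end{proof}

\end{document}
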